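# A short proof of the $O(\sqrt nL)$ iteration bound for the wide-neighborhood, large-update method of Ai and Zhang, for monotone LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ai and Zhang split the Newton direction for a monotone linear complementarity problem into two parts with separate step sizes. They proved that the resulting large-update method, started at a strictly feasible point $(x^0,s^0)$ of their wide neighborhood $\mathcal N(\tau_1,\tau_2,\eta)$, reduces the duality gap to $\varepsilon$ in $O(\sqrt nL)$ iterations, where $L=\log((x^0)^Ts^0/\varepsilon)$. We give a self-contained proof that rests on two short lemmas. The new iterate is compared with the old target on the central path, through one proximity measure that can only improve when the target is lowered. For the plane-search method with target parameter $\tau_1$, the proof covers all fixed $0<\tau_2<\tau_1<1$ and $\eta\ge1$. Under the original restrictions $\tau_1\le1/4$ and $\tau_2\ge\tau_1/2$ it gives a smaller constant, and the same estimates yield the iteration bounds for the line-search and predictor-corrector variants.

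**Keywords:** Monotone LCP, path-following method, wide neighborhood, iteration complexity.

**Mathematics Subject Classification:** 90C33, 90C51, 90C05.

## 1 Introduction

Let $q\in\Re^n$, and let $M\in\Re^{n\times n}$ satisfy $z^TMz\ge0$ for all $z\in\Re^n$. The monotone linear complementarity problem asks for a pair $(x,s)$ with

$$(LCP)\qquad s=Mx+q,\quad x\ge0,\quad s\ge0,\quad x^Ts=0 .$$

Linear and convex quadratic programming are special cases.

Path-following methods solve (LCP) by Newton steps that stay near the central path. The classical analysis gives $O(\sqrt nL)$ iterations for a narrow neighborhood with small updates of the target, but only $O(nL)$ for a wide neighborhood with large updates; see Kojima, Mizuno and Yoshise [4, 5] and Wright [11]. Sturm and Zhang [10] obtained $O(\sqrt nL)$ for linear programming in a wide set, which they built as a narrow neighborhood of a whole region of centers. Ai and Zhang [1] then obtained this bound with a wide neighborhood and a large update at every iteration. Their method was carried over to semidefinite optimization by Li and Terlaky [6], and to more general complementarity problems by Potra [8], by Asadi, Mansouri and Zangiabadi [2], and by E.-Nagy and Varga [3].

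Our purpose is to simplify the proof of the main result of Ai and Zhang, [1, Theorem 4.1]. Their proof compares the new iterate with the new target, which itself depends on the step. The new duality gap must therefore be bounded from both sides. In addition, the two inequalities that define the neighborhood are verified separately, and positivity is obtained by a continuity argument. We keep the target frozen until the second-order term has been absorbed, and lower it only in the last line of the argument. An upper bound on the new gap is then enough. One estimate gives both neighborhood inequalities, and positivity is checked at the endpoint of the step alone.

Several ingredients are borrowed, although everything we use is proved below. The algorithms, the shape of the trial step and the estimate of the scaled right-hand side come from [1]. The monotonicity in the target that we exploit appears in [1, Lemmas 3.4 and 3.8] for the linearized products and for the first neighborhood inequality; we apply it to the true products and to the whole neighborhood. The bound on the second-order term is standard [5, 7, 11]. Analyzing a Newton step before moving the target is customary for short-step methods [9]. To our recollection, a normalized one-sided proximity measure and a free choice of neighborhood parameters already occur in [8] for $\eta=1$, and we claim neither as new. Our detailed comparison is with [1]. We know of no shorter proof in the later work, but have not compared it line by line.

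Section 2 describes the method and the proximity measure. Section 3 contains the two lemmas. Section 4 deduces the main theorem and then treats the line-search implementation. Section 5 treats the predictor-corrector variant.

Products, quotients, square roots and inequalities of vectors are taken componentwise, and $e$ is the vector of ones. We write $z^+=\max\{z,0\}$ and $z^-=\min\{z,0\}$. The $\ell_p$-norm is $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$. Throughout, $L=\log((x^0)^Ts^0/\varepsilon)$, which we may assume to be positive.

## 2 Freezing the target: the method and one proximity measure

Let $\mathcal F_{++}=\{(x,s)\mid s=Mx+q,\ x>0,\ s>0\}$ and $\mu=x^Ts/n$. For $0<\tau_2<\tau_1<1$ and $\eta\ge1$, the neighborhood of [1] is

$$\mathcal N=\mathcal N(\tau_1,\tau_2,\eta)=\bigl\{(x,s)\in\mathcal F_{++}\ \big|\ xs\ge\tau_2\mu e,\ \ \|(\tau_1\mu e-xs)^+\|\le\eta(\tau_1-\tau_2)\mu\bigr\}.\tag{1}$$

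As in [1, Theorem 4.1], the target is $\tau\mu e$ with $\tau=\tau_1$. We put $\beta=1-\tau_2/\tau_1\in(0,1)$.

At $(x,s)\in\mathcal N$, the two search directions are given by

$$\Delta s_\pm=M\Delta x_\pm,\qquad s\Delta x_\pm+x\Delta s_\pm=(\tau\mu e-xs)^\pm .\tag{2}$$

They exist and are unique because $M+\operatorname{diag}(s/x)$ is positive definite. For $\alpha=(\alpha_1,\alpha_2)\in[0,1]^2$, write

$$(\Delta x,\Delta s)=\alpha_1(\Delta x_-,\Delta s_-)+\alpha_2(\Delta x_+,\Delta s_+),$$

$$x(\alpha)=x+\Delta x,\qquad s(\alpha)=s+\Delta s,\qquad \mu(\alpha)=x(\alpha)^Ts(\alpha)/n .$$

The step sizes are chosen by the plane search

$$\min\{\mu(\alpha)\mid \alpha\in[0,1]^2,\ (x(\alpha),s(\alpha))\in\mathcal N\}.\tag{3}$$

**Algorithm 2.1** (Ai and Zhang).

*Input:* $\varepsilon>0$, parameters $\tau_1,\tau_2,\eta$, and $(x,s)=(x^0,s^0)\in\mathcal N$.

**Step 1** Stop if $x^Ts\le\varepsilon$.

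**Step 2** Compute the directions (2), and choose $\alpha$ by (3).

**Step 3** Replace $(x,s)$ by $(x(\alpha),s(\alpha))$ and return to Step 1.

So that optima are attained, every step-size search is understood to run over the closure of its set of admissible steps. By (1), a limit point of $\mathcal N$ outside $\mathcal N$ has $\mu=0$. Such a point solves (LCP), and the algorithm stops there.

We now rewrite the neighborhood. Define

$$\varphi(z)=\max\Bigl\{\|z^+\|_\infty,\ \frac{\|z^+\|}{\eta}\Bigr\},\qquad \delta(x,s)=\varphi\Bigl(e-\frac{xs}{\tau\mu}\Bigr).$$

Dividing both inequalities in (1) by $\tau\mu$ gives

$$\mathcal N=\{(x,s)\in\mathcal F_{++}\mid\delta(x,s)\le\beta\}.\tag{4}$$

The function $\varphi$ is positively homogeneous and nondecreasing in every component. Since $(y+z)^+\le y^++z^+$ and $\eta\ge1$, it also satisfies

$$\varphi(y+z)\le\varphi(y)+\|z^+\|_1 .\tag{5}$$

In the second inequality of (1), $\mu$ occurs on both sides, so lowering it appears to shrink the tolerance. In $\delta$ it occurs once, and lowering it with $xs$ fixed cannot increase the measure. A step that reduces the gap may therefore be tested against the old value of $\mu$.

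## 3 Two lemmas

Fix $(x,s)\in\mathcal N$ and $\alpha\in[0,1]^2$. We express all products in units of the old target $\tau\mu$:

$$w=\frac{xs}{\tau\mu},\qquad p=(e-w)^+,\qquad m=(w-e)^+,\qquad r=\alpha_2p-\alpha_1m,\qquad d=\frac{\Delta x\Delta s}{\tau\mu}.$$

Then $e-w=p-m$, $pm=0$ and $e^Tw=n/\tau$. From (4) and $w-e\le m\le w$ we get

$$w\ge(1-\beta)e,\qquad\|p\|\le\eta\beta,\qquad(1-\tau)\frac n\tau\le e^Tm\le\frac n\tau .\tag{6}$$

By (2) we have $s\Delta x+x\Delta s=\tau\mu r$, and so

$$w(\alpha):=\frac{x(\alpha)s(\alpha)}{\tau\mu}=w+r+d .\tag{7}$$

The first lemma says when a step is admissible.

**Lemma 3.1.** *Suppose that $\|d^-\|_1\le\alpha_2\beta$ and $\mu(\alpha)\le\mu$. Then $(x(\alpha),s(\alpha))\in\mathcal N$, and*

$$\delta(x(\alpha),s(\alpha))\le(1-\alpha_2)\beta+\|d^-\|_1 .$$

*Proof.* By (7), $e-w(\alpha)=(1-\alpha_2)p-(1-\alpha_1)m-d\le(1-\alpha_2)p-d$. As $\varphi(p)\le\beta$, inequality (5) gives

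$$\varphi(e-w(\alpha))\le(1-\alpha_2)\beta+\|d^-\|_1\le\beta .$$

In particular $w(\alpha)\ge(1-\beta)e>0$, so the vectors $x(\alpha)/x$ and $s(\alpha)/s$ have a positive product. Their sum $2e+r/w$ is also positive, because $r\ge-m\ge-w$. Hence both vectors are positive, and $(x(\alpha),s(\alpha))\in\mathcal F_{++}$. Finally, $0<\mu(\alpha)\le\mu$ gives

$$\delta(x(\alpha),s(\alpha))=\varphi\Bigl(e-\frac{\mu}{\mu(\alpha)}\,w(\alpha)\Bigr)\le\varphi(e-w(\alpha)).\qquad\square$$

Each hypothesis of Lemma 3.1 needs one estimate. Put $u=s\Delta x/\sqrt{\tau\mu\,xs}$ and $v=x\Delta s/\sqrt{\tau\mu\,xs}$. Then $uv=d$ and $u+v=r/\sqrt w$, while $u^Tv\ge0$ because $M$ is monotone. Using $pm=0$, $m\le w$ and (6), we obtain

$$2\|d\|_1\le\|u\|^2+\|v\|^2\le\|u+v\|^2=\sum_{i=1}^n\frac{\alpha_1^2m_i^2+\alpha_2^2p_i^2}{w_i}\le\alpha_1^2\,e^Tm+\frac{\alpha_2^2\eta^2\beta^2}{1-\beta}.\tag{8}$$

Summing the components of (7) and using $e^Tp\le\sqrt n\,\|p\|$, we obtain

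$$\frac{\mu(\alpha)}{\mu}\le1+\frac\tau n\bigl(-\alpha_1e^Tm+\alpha_2\beta\eta\sqrt n+e^Td\bigr).\tag{9}$$

Now fix $\theta\in(0,1]$, depending only on $\tau$ and $\beta$, so small that

$$\theta^2\beta\le1-\beta\qquad\text{and}\qquad4\theta\sqrt{\beta\tau}\le1-\tau .\tag{10}$$

**Lemma 3.2.** *Let $\alpha_1=\dfrac\theta\eta\sqrt{\dfrac{\beta\tau}n}$ and $\alpha_2=\dfrac{\theta^2}{\eta^2}$. Then $\|d\|_1\le\alpha_2\beta$ and $\mu(\alpha)\le\bigl(1-\tfrac12(1-\tau)\alpha_1\bigr)\mu$.*

*Proof.* By (6) and (10), each of the two terms on the right of (8) is at most $\alpha_2\beta$. This proves the first claim. In particular $e^Td\le\alpha_2\beta\eta\sqrt n$, so (9), (6) and (10) give

$$\frac{\mu(\alpha)}\mu\le1-(1-\tau)\alpha_1+\frac{2\alpha_2\beta\tau\eta}{\sqrt n}=1-\bigl(1-\tau-2\theta\sqrt{\beta\tau}\bigr)\alpha_1\le1-\frac{1-\tau}2\,\alpha_1 .\qquad\square$$

## 4 The iteration bound and the line-search implementation

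The main theorem follows at once.

**Theorem 4.1.** *Let $M$ be monotone, let $0<\tau_2<\tau_1=\tau<1$ and $\eta\ge1$ be fixed, and let $(x^0,s^0)\in\mathcal N(\tau_1,\tau_2,\eta)$. With $\theta$ as in (10), Algorithm 2.1 stops after at most*

$$\left\lceil\frac{2\eta}{(1-\tau)\theta}\sqrt{\frac n{\beta\tau}}\;L\right\rceil=O\Bigl(\sqrt n\,\log\frac{(x^0)^Ts^0}{\varepsilon}\Bigr)$$

*iterations. If $\tau\le1/4$ and $\beta\le1/2$, it stops after at most $\bigl\lceil\frac{16}3\,\eta\sqrt{n/(\beta\tau)}\,L\bigr\rceil$ iterations.*

*Proof.* The step of Lemma 3.2 lies in $[0,1]^2$, and by Lemma 3.1 it is feasible for (3). Each iteration therefore multiplies the gap by at most $1-\rho$, where

$$\rho=\frac{(1-\tau)\theta}{2\eta}\sqrt{\frac{\beta\tau}n}.$$

After $k\ge L/\rho$ iterations the gap is at most $\exp(-k\rho)\,(x^0)^Ts^0\le\varepsilon$. If $\tau\le1/4$ and $\beta\le1/2$, then $\theta=1/2$ satisfies (10), because $\beta/4\le1-\beta$ and $2\sqrt{\beta\tau}\le1/\sqrt2<3/4\le1-\tau$. $\square$

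The last case is [1, Theorem 4.1], whose original proof gives the constant $10$ in place of $16/3$. That proof uses two propositions and six lemmas, and the savings here are as follows.

- The lower bound on $\mu(\alpha)$ (Lemma 3.3 there) is not needed. Neither is a separate estimate of the linearized products against the moving target (Lemma 3.4).
- The two neighborhood verifications (Lemma 3.8) become one application of (5).
- The continuity argument along the step (Proposition 3.2) gives way to the fact that two numbers with positive sum and product are positive.
- The sign-splitting estimate (Lemma 3.5) is replaced by $2|ab|\le a^2+b^2$. This costs a factor of two, which we can afford because we never pass through $\mu(\alpha)\ge\mu/2$.

The proof of the main theorem is complete, and the rest of the paper concerns its variants.

Ai and Zhang also replace (3) by a search in one variable. They set $\hat\eta=\max\{1,\|p\|/\beta\}$ and $\alpha_2=1/\hat\eta^2$, and take the largest $\alpha_1\in[0,1]$ for which the new point lies in $\mathcal N$. For $\eta=1$ and $\beta=1/2$ this is [1, Algorithm 4.3]. They justify the rule by proving that $\mu(\alpha)$ decreases in $\alpha_1$ [1, Theorem 4.2]. The iteration bound does not require that result, since (8) and (9) already control all the longer steps.

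**Lemma 4.2.** *Let $\tau\le1/4$, $\beta\le1/2$ and $(x,s)\in\mathcal N$. Put $\alpha_2=1/\eta^2$ and $a=\eta^{-1}\sqrt{\beta\tau/n}$. Then $\mu(\alpha)\le(1-a/10)\mu$ for every $\alpha_1\in[a,1]$. For $\alpha_1=a$ we also have $\|d\|_1\le\alpha_2\beta$ and $(x(\alpha),s(\alpha))\in\mathcal N$.*

*Proof.* The last term of (8) is at most $\alpha_2\beta$, so $4e^Td=4u^Tv\le\|u+v\|^2\le\alpha_1e^Tm+\alpha_2\beta$. By (9) and (6),

$$\frac{\mu(\alpha)}\mu\le1-\frac34(1-\tau)\alpha_1+\frac54\,\frac{\beta\tau}{\eta\sqrt n}\le1-\Bigl(\frac9{16}-\frac5{4\sqrt8}\Bigr)a\le1-\frac a{10}.$$

For $\alpha_1=a$ we have $\alpha_1^2e^Tm\le\alpha_2\beta$. Then (8) gives $\|d\|_1\le\alpha_2\beta$, and Lemma 3.1 applies. $\square$

**Theorem 4.3.** *In the setting of Theorem 4.1, suppose that $\tau\le1/4$ and $\beta\le1/2$. With the line search in place of (3), Algorithm 2.1 stops after at most $\lceil10\,\eta\sqrt{n/(\beta\tau)}\,L\rceil$ iterations.*

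*Proof.* We have $1\le\hat\eta\le\eta$ and $(x,s)\in\mathcal N(\tau_1,\tau_2,\hat\eta)\subseteq\mathcal N$. Apply Lemma 4.2 with $\hat\eta$ in place of $\eta$. The value $\alpha_1=a$ is admissible, so the search returns some $\alpha_1\ge a$. The gap is thus multiplied by at most $1-a/10\le1-\sqrt{\beta\tau/n}/(10\eta)$. $\square$

## 5 The predictor-corrector variant

Take $\eta=1$, and for $0<\gamma<1$ write $\mathcal N(\tau;\gamma)=\{(x,s)\in\mathcal F_{++}\mid\delta(x,s)\le\gamma\}$. Algorithm 5.1 of [1] starts in $\mathcal N(\tau;\beta/2)$ and alternates the following two steps until $x^Ts\le\varepsilon$.

**Predictor.** Solve $\Delta s=M\Delta x$, $s\Delta x+x\Delta s=-xs$. Move to $(x+t\Delta x,s+t\Delta s)$, with the largest $t\in(0,1]$ for which this point lies in $\mathcal N(\tau;\beta)$.

**Corrector.** Solve (2). Move to $(x(\alpha),s(\alpha))$, with $\alpha_2=1$ and the largest $\alpha_1\in[0,1]$ for which this point lies in $\mathcal N(\tau;\beta/2)$.

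**Theorem 5.1.** *Let $M$ be monotone, $0<\tau\le1/4$, $0<\beta\le1/2$ and $(x^0,s^0)\in\mathcal N(\tau;\beta/2)$. The predictor-corrector method is well defined and stops after at most $\lceil10\sqrt{n/(\beta\tau)}\,L\rceil$ pairs of steps.*

*Proof.* A predictor starts with $\delta\le\beta/2$, so every sufficiently small $t>0$ is admissible. The vectors $(x+t\Delta x)/x$ and $(s+t\Delta s)/s$ have sum $(2-t)e$, so their product is at most $(1-t/2)^2e$. Hence the predictor does not increase the gap.

For a corrector, consider $\alpha=(a,1)$ with $a=\sqrt{\beta\tau/n}$. Lemma 4.2 gives $\mu(\alpha)\le\mu$ and $\|d\|_1\le\beta$. Since $e^Td\ge0$, it follows that $\|d^-\|_1\le\beta/2$, and Lemma 3.1 places the new point in $\mathcal N(\tau;\beta/2)$. The corrector therefore takes some $\alpha_1\ge a$. By Lemma 4.2 it multiplies the gap by at most $1-a/10$. $\square$

This contains [1, Theorem 5.5], which is the case $\beta=1/4$. The quadratic convergence of the predictor steps under strict complementarity, [1, Theorem 5.6], is a separate result that we do not reprove.
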